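# Fewer Products for Truncated Neumann Series: Exact Kernels and an Accuracy-Independent Two-Product Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum $S_k(A)=I+A+\cdots+A^{k-1}$ is a standard approximate inverse of $I-A$, and for dense $A$ its cost is measured in matrix products. For $k$ a power of the radix, Sao reached $1.577\log_2k$ products with an exact radix-9 kernel, and $1.536\log_2k$ with a numerical radix-15 kernel whose coefficient errors are near $10^{-6}$. These schemes spend one product per update on concatenating partial sums.

We give an update that needs no such product and triples the length of the series in two multiplications. For $k=3^n$ it approximates $S_k(A)$ to any prescribed accuracy in $2n+1\approx1.262\log_2k$ products, in exact arithmetic. The count depends neither on the accuracy nor on $A$, and the same coefficient holds asymptotically for all $k$.

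For evaluation without error the gains are smaller. A rational radix-82 kernel gives $S_k$ exactly in at most $1.573\log_2k$ products for every sufficiently large $k$. With complex scalars, and with extra terms allowed in degrees $\ge k$, the first $k$ coefficients can be matched exactly with coefficient below $1.499$. We also prove that four products cannot compute an exact kernel of radix 14, 15, 16 or 17.

## 1. Introduction

When the spectral radius of $A$ is below one, the partial sums

$$S_k(A)=\sum_{j=0}^{k-1}A^j$$

tend to $(I-A)^{-1}$. They serve as preconditioners and as the polynomials behind hyperpower iterations. Linear combinations of dense matrices are cheap compared with products, so we ask how few products suffice.

Splitting methods use $c\log_2k$ products, and progress has consisted in lowering $c$. Binary splitting has $c=2$ [3], and radix 5 has $c\approx1.72$ [5, 6]. Sao [1] obtains $c=5/\log_29\approx1.577$ exactly. The value $6/\log_215\approx1.536$ in [1] is conditional on a radix-15 kernel that is found there only numerically.

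These methods share one design. Write $T_m(z)=1+z+\cdots+z^{m-1}$ for the kernel, and $\mu_m$ for its product count. Each update applies

$$S_{mN}(A)=S_N(A)\,T_m(A^N)$$

and pays $\mu_m+2$ products. One of the two extra products forms the next power, and the other multiplies the kernel into the running sum. Better kernels are hard to find, and the two extra products already make up two fifths of a radix-9 update. This raises two questions: can the kernels be improved, and is the overhead necessary?

We make three contributions, of which the third is the main one.

1. **Exact evaluation.** The kernel $T_{82}$ has a rational circuit with 8 products. Consequently $S_k$ needs at most $1.573\log_2k$ products for every sufficiently large $k$ (Theorem 3.2). This improves the exact coefficient of [1], though only by 0.3%. It uses a device of Dimitrov and Coelho [5].
2. **Exact prefix.** There is no exact 4-product kernel of radix 14 through 17 (Corollary 4.2), which settles the radix-15 question of [1]. Over $\mathbb C$, however, four products compute $T_{16}$ plus a single term of degree 16. This leads to a coefficient below $1.499$ when terms of degree $\ge k$ are tolerated (Corollary 4.4).
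3. **Arbitrary accuracy at fixed cost.** For $k=3^n$, one circuit with $2n+1$ products and a scalar parameter $\varepsilon\ne0$ computes a polynomial of degree $k-1$ that tends to $S_k$ as $\varepsilon\to0$ (Theorem 5.2). The coefficient is $2/\log_23\approx1.262$, which is 20% below radix 9 and 18% below radix 15. The result is not exact, but higher accuracy costs no further products and no assumption on $A$ is needed.

All counts refer to exact arithmetic. Section 2 fixes the model. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives worked examples, and Section 7 discusses related work.

## 2. Background

A *circuit with $p$ products* over a field starts from $\mathcal L_0=\operatorname{span}\{1,z\}$. At step $j$ it multiplies two elements of $\mathcal L_{j-1}$ to get $P_j$, and sets $\mathcal L_j=\mathcal L_{j-1}+\operatorname{span}\{P_j\}$. It computes every element of $\mathcal L_p$. Substituting $A$ for $z$ gives an algorithm with $p$ matrix products.

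Scalars are rational unless stated otherwise. As polynomials, $S_k=T_k$.

### 2.1 Splitting Methods

Following [1], the *error map* of a polynomial $f$ is

$$E(z)=1-(1-z)f(z).$$

Start from $Y=I$ and $R=A$, and repeat

$$Y\leftarrow Yf(R),\qquad R\leftarrow I-(I-A)Y. \tag{1}$$

Since $(I-A)Yf(R)=(I-R)f(R)$, each step replaces $R$ by $E(R)$. If $z^m$ divides $E$, then after $t$ steps $Y$ agrees with the Neumann series in all degrees below $m^t$. If $f$ costs $p$ products, the coefficient is $(p+2)/\log_2m$. The choice $f=T_m$ gives $E=z^m$ and $Y=S_{m^t}(A)$.

### 2.2 Radix Kernels

We use three notions of kernel. Let $\|f\|_1$ be the sum of the absolute values of all coefficients of $f$. This norm is submultiplicative.

**Definition 2.1.**

- The *exact* radix-$m$ kernel is $T_m$. Its least product count is $\mu_m$.
- An *approximate* radix-$m$ kernel, in the sense of [1], is a polynomial $f\equiv T_m\pmod{z^m}$. Its terms of degree $\ge m$ are the *spillover*.
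- The *limit cost* $\underline\mu_m$ is the least $p$ such that, for every $\delta>0$, some $f$ computable with $p$ products has $\|f-T_m\|_1<\delta$.

The limit cost is an instance of border complexity [15]. The number $p$ is chosen before $\delta$.

**Lower bound.** Elements of $\mathcal L_p$ have degree at most $2^p$. Hence $\mu_m\ge\underline\mu_m\ge\log_2(m-1)$ for $m\ge2$.

**Arbitrary lengths.** Brauer's digit method [14] removes the restriction to pure powers.

**Lemma 2.2.** *Let $\nu$ stand for either $\mu$ or $\underline\mu$. For all $m\ge2$ and $k\ge1$,*

$$\nu_k\le(\nu_m+3)\lfloor\log_mk\rfloor+m-2. \tag{2}$$

*The limit $\lim_{k\to\infty}\nu_k/\log_2k$ exists, and it is at most $(\nu_m+2)/\log_2m$ for every $m\ge2$.*

*Proof.* Compute $z^2,\dots,z^{m-1}$ with $m-2$ products. Then $z^j$ and $T_j$ are available for $0\le j<m$, where $T_0=0$.

Read the base-$m$ digits of $k$ from the left. The leading digit costs nothing more. Each later digit $j$ is processed by

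$$X=1-(1-z)T_N,\qquad T_{mN+j}=T_j+z^j\,T_N\,T_m(X).$$

This takes three products and one kernel evaluation, which proves (2) for $\mu$.

For $\underline\mu$, run the same program with a polynomial $f$ in place of the kernel, where $f$ costs $\underline\mu_m$ products and $f\to T_m$. The degree of $f$ is bounded, and the output coefficients are polynomials in the coefficients of $f$. So the output tends to $T_k$.

By (2), $\limsup_k\nu_k/\log_2k\le(\nu_m+3)/\log_2m$ for each $m$. Taking the lower limit in $m$ shows that the limit exists. Finally, iteration (1) and the same continuity argument give $\nu_{m^t}\le(\nu_m+2)t$. ∎

### 2.3 Prior Work: Radix-9 Kernel

Theorem 3.1 of [1] gives $\mu_9=3$. With $P_1=z^2$ and $P_2=P_1(z+2P_1)$,

$$T_9=\Big(\tfrac3{20}z+2P_1+P_2\Big)\Big(\tfrac{11}{40}z-\tfrac18P_1+\tfrac14P_2\Big)+1+z+\tfrac{767}{800}P_1+\tfrac{15}{32}P_2. \tag{3}$$

**Open questions.** That paper asks whether its 4-product radix-15 kernel can be made exact, and whether the coefficient $1.54$ can be lowered. The next three sections take up both questions.

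## 3. Radix-82 Kernel

Two radix-9 updates give 81 terms. One more term can be had at no cost.

**Derivation strategy.** Once $f$ and its error map $E$ are known, the shifted kernel $zf=f-1+E$ is a linear combination of them. Dimitrov and Coelho [5, Section 4] used such a shift to pass from radix 5 to radix 26, and suggested trying other starting radices. We state it in a form that also covers spillover.

**Lemma 3.1 (Shifted composition).** *Suppose $f$ has error map $E$ and is computable with $p$ products over a given field. Then*

$$f^*(z)=1+z\,f(z)\,f(E(z))$$

*is computable with $2p+2$ products over that field, and its error map is $zE(E(z))$.*

*Proof.* Computing $f$, $E$ and $f(E)$ takes $p+1+p$ products. One more multiplies $f(E)$ by $f-1+E$. Since $(1-z)f=1-E$,

$$(1-z)f^*=1-z+z(1-E)f(E)=1-zE(E(z)).\qquad∎$$

**Theorem 3.2 (Radix-82 kernel in 8 products).** *The following rational circuit computes $T_{82}(B)$:*

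1. *$F:=T_9(B)$, by (3) (three products);*
2. *$X:=I-(I-B)F$ (one product);*
3. *$G:=T_9(X)$, by (3) (three products);*
4. *$T_{82}(B):=I+(F-I+X)\,G$ (one product).*

*Consequently*

$$\lim_{k\to\infty}\frac{\mu_k}{\log_2k}\le\frac{10}{\log_282}<1.573 .$$

*Proof.* Apply Lemma 3.1 to $f=T_9$, for which $E=z^9$. The new error map is $z^{82}$, so $f^*=T_{82}$. Lemma 2.2 gives the bound, and $10/\log_282=1.57293\ldots$ ∎

**Remark 3.3 (No radix is best).** Lemma 3.1 gives $\mu_{m^2+1}+2\le2(\mu_m+2)$, while $\log_2(m^2+1)>2\log_2m$. So every exact kernel is strictly beaten by a larger one. The further gains are tiny, which leads us to relax exactness.

## 4. Approximate Radix-16 Kernel

The degree bound leaves room for 4-product kernels up to radix 17. We first identify the obstruction to such kernels, and then use one spillover coefficient to remove it. Scalars in this section are complex.

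### 4.1 Circuit Structure

Roots of power series below are always taken with constant term 1, and $[w^j]$ extracts the coefficient of $w^j$.

**Lemma 4.1.** *Let $F$ be monic of degree at least 13 and computable with four products over $\mathbb C$. Then $\deg F=16$, and*

$$[w^9]\sqrt{w^{16}F(1/w)}=0 .$$

*Proof.* Elements of $\mathcal L_3$ have degree at most 8. So $\deg P_4=\deg F$, and both factors of $P_4$ have degree at least 5. Every element of $\mathcal L_3$ of degree above 4 has the degree of $P_3$. Hence $\deg F=2\deg P_3$ and $\deg P_3\ge7$.

Both factors of $P_3$ therefore have degree at least 3, and the same reasoning gives $\deg P_3=2\deg P_2$. It follows that $P_1,P_2,P_3,P_4$ have degrees $2,4,8,16$. For some $\alpha$,

$$\mathcal L_2=\operatorname{span}\{1,\ z,\ z^2,\ z^4+\alpha z^3\}. \tag{4}$$

Modulo polynomials of degree at most 6, any product of two elements of $\mathcal L_2$ is a scalar multiple of $z^8+2\alpha z^7$. The same then holds for every element of $\mathcal L_3$.

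Scale the factors of $P_4$ to be monic, and write them as $P+D$ and $P-D$. Here $P\in\mathcal L_3$ is monic of degree 8 and $D\in\mathcal L_2$. Then $F=P^2-D^2+L$ with $L\in\mathcal L_3$. By the previous paragraph, $L-D^2-cP$ has degree at most 6 for some scalar $c$. So $F-(P+c/2)^2$ has degree at most 6.

Reversing coefficients gives $w^{16}F(1/w)\equiv\pi(w)^2\pmod{w^{10}}$, where $\pi(0)=1$ and $\deg\pi\le8$. The square root is congruent to $\pi$ modulo $w^{10}$, so it has no $w^9$ term. ∎

**Corollary 4.2.** *None of $T_{14},T_{15},T_{16},T_{17}$ is computable with four products, even over $\mathbb C$.*

*Proof.* The first three have degrees 13, 14 and 15. For $T_{17}$, the square root in Lemma 4.1 agrees with $(1-w)^{-1/2}$ modulo $w^{17}$, and every coefficient of that series is positive. ∎

### 4.2 Existence and Results

Four-product formulas with one free term of degree 16 were used for the matrix exponential by Sastre, Ibáñez and Defez [11]. We prove that such a formula exists for the geometric series.

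**Theorem 4.3.** *There is a nonzero $\sigma\in\mathbb C$ such that $T_{16}(z)+z^{16}/\sigma$ is computable with four products over $\mathbb C$.*

*Proof.* Put

$$\varphi(w)=\Big(1+\frac{\sigma w}{1-w}\Big)^{1/2}=\sum_jc_jw^j,\qquad \psi=\varphi^{1/2}=\sum_je_jw^j,\qquad \alpha=e_1=\frac\sigma4 .$$

*Step 1: choice of $\sigma$.* The binomial series gives

$$c_9=\sum_{i=1}^9\binom{1/2}{i}\binom{8}{i-1}\sigma^i=\frac\sigma2\,h(\sigma),\qquad h(\sigma)={}_2F_1(-8,\tfrac12;2;\sigma).$$

The polynomial $h$ has degree 8, and $h(0)=1$. Also $h(1)\neq0$, because $\varphi=(1-w)^{-1/2}$ when $\sigma=1$. It satisfies the hypergeometric equation

$$\sigma(1-\sigma)h''+\big(2+\tfrac{13}2\sigma\big)h'+4h=0 .$$

A multiple root outside $\{0,1\}$ would force $h$ to vanish identically. So $h$ has eight distinct roots.

As a polynomial in $\sigma$, the coefficient $e_5$ has degree 5 and vanishes at 0. It has at most four nonzero roots. We can therefore fix $\sigma$ with

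$$c_9=0,\qquad e_5\ne0,\qquad \sigma\notin\{0,\,1,\,32/13\}.$$

The equation $(1-w)(1-(1-\sigma)w)\varphi'=\frac\sigma2\varphi$ gives

$$(j+1)c_{j+1}=\big((2-\sigma)j+\tfrac\sigma2\big)c_j-(1-\sigma)(j-1)c_{j-1}.$$

If $c_{10}$ were zero, the cases $j=9,8,\dots,2$ would give $c_1=0$, whereas $c_1=\sigma/2$. So $c_{10}\ne0$. The case $j=10$ then yields

$$\alpha c_{10}+2c_{11}=\tfrac5{44}(32-13\sigma)\,c_{10}\ne0. \tag{5}$$

*Step 2: completing squares.* Let

$$F=z^{16}+\sigma T_{16},\qquad P=\sum_{j=0}^8c_jz^{8-j},\qquad R=F-P^2,\qquad \tau=c_{10}+c_{11}w+\cdots .$$

We have $w^{16}F(1/w)\equiv\varphi^2\pmod{w^{17}}$ and $w^8P(1/w)=\varphi-w^{10}\tau$. Hence $w^{16}R(1/w)\equiv2w^{10}\varphi\tau\pmod{w^{17}}$, and $\deg R\le6$.

For a scalar $y$, the polynomial $G_y=P-yR$ is monic of degree 8, and

$$w^8G_y(1/w)\equiv\varphi\,(1-2yw^2\tau)\pmod{w^9}.$$

Write $\sum_jg_j(y)w^j$ for the square root of the left side. Modulo $w^6$ it equals $\psi\,(1-yw^2\tau-\frac12y^2w^4\tau^2)$. Thus $g_1(y)=\alpha$, and

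$$g_5(y)=e_5-y\,[w^3](\psi\tau)-\tfrac12y^2c_{10}(\alpha c_{10}+2c_{11}).$$

The quartic $D_y=\sum_{j=0}^4g_j(y)z^{4-j}$ lies in the space (4), and

$$G_y=D_y^2+2g_5(y)z^3+Q_y,\qquad\deg Q_y\le2. \tag{6}$$

By (5) and $e_5\ne0$, the quadratic $g_5$ has a nonzero root $y_*$. Choose $\theta$ with $\theta^2=1/y_*$.

*Step 3: the circuit.* The products $P_1=z^2$ and $P_2=P_1(P_1+\alpha z)$ generate (4). With $b=\alpha/2-e_5$, take

$$P_3=(D_0+z^2+bz)(D_0-z^2-bz).$$

Equation (6) at $y=0$ gives $P=P_3+P_2+b^2z^2+Q_0$, so $P\in\mathcal L_3$. Equation (6) at $y=y_*$ gives $R=(P-D_{y_*}^2-Q_{y_*})/y_*$. Therefore

$$F=(P+\theta D_{y_*})(P-\theta D_{y_*})+(P-Q_{y_*})/y_* ,$$

which uses a fourth product. Divide by $\sigma$. ∎

**Corollary 4.4.** *For $k\ge2$, some polynomial congruent to $S_k$ modulo $z^k$ is computable over $\mathbb C$ with*

$$12\lceil\log_{257}k\rceil<1.499\log_2k+12$$

*products. If $A^k=0$, its value at $A$ is exactly $(I-A)^{-1}$.*

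*Proof.* Lemma 3.1 turns the kernel of Theorem 4.3 into an approximate radix-257 kernel with 10 products. Use it in (1), and note that $12/\log_2257=1.4989\ldots$ ∎

The products counted here are complex, so this corollary claims no saving in real arithmetic. The next construction has no such restriction.

## 5. Two-Product Radix Framework

So far each update has cost two products more than its kernel. For radix 3 the three products form $U^2$, then $U^3$, and then $Y(I+U+U^2)$, where $U$ is the current power and $Y$ is the running sum.

We remove the third product by never storing $Y$. The state consists of $U$ and a slightly wrong square $V=U^2\pm\varepsilon Y$. We arrange the two remaining products so that they multiply the discrepancy $V-U^2$ by the kernel. A single true squaring at the end reveals $Y$.

### 5.1 The Two-Product Update

**Lemma 5.1 (Discrepancy identity).** *Let $U,V$ lie in a commutative ring, and put*

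$$U'=U(U+V)-V,\qquad V'=U'+(U'-V)(U'+U+V). \tag{7}$$

*With $F=1+U+V$,*

$$1-U'=(1-U)F,\qquad V'-U'^2=-(V-U^2)F .$$

*Proof.* The first identity is the expansion $(1-U)(1+U+V)=1-U^2-UV+V$. For the second,

$$\begin{aligned}V'-U'^2&=(1+U)U'-V(U+V)\\&=(1+U)U^2+(U^2-1)V-V(U+V)\\&=(U^2-V)(1+U+V).\qquad∎\end{aligned}$$

### 5.2 Summation and Error Propagation

**Theorem 5.2 (Two products per tripling).** *Let $n\ge1$, $k=3^n$ and $\varepsilon\neq0$. Consider the following circuit with $2n+1$ products:*

1. *$U_0:=z$ and $V_0:=z^2+\varepsilon$ (one product);*
2. *for $j=0,\dots,n-1$, obtain $(U_{j+1},V_{j+1})$ from $(U_j,V_j)$ by (7) (two products each);*
3. *$Y_n:=(-1)^n(V_n-U_n^2)/\varepsilon$ (one product).*

*Its output $Y_n$ is monic of degree $k-1$ and satisfies $(1-z)Y_n=1-U_n$. If $|\varepsilon|\le1/(2nk)$, then*

$$\|Y_n-S_k\|_1\le2nk^2|\varepsilon| .$$

*In particular, $\underline\mu_{3^n}\le2n+1$.*

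*Proof.* For the analysis, define $Y_j=(-1)^j(V_j-U_j^2)/\varepsilon$ for every $j$. Then $Y_0=1$, and

$$F_j:=1+U_j+V_j=1+U_j+U_j^2+(-1)^j\varepsilon Y_j .$$

Lemma 5.1 gives $1-U_{j+1}=(1-U_j)F_j$, together with

$$Y_{j+1}=Y_jF_j,\qquad U_{j+1}=U_j^3-(-1)^j\varepsilon(1-U_j)Y_j. \tag{8}$$

Both $Y_j$ and $1-U_j$ are multiplied by $F_j$ at each step. So $(1-z)Y_j=1-U_j$ for all $j$.

Suppose $Y_j$ is monic of degree $3^j-1$. Then $U_j$ is monic of degree $3^j$, and $F_j$ is monic of degree $2\cdot3^j$. Hence $Y_{j+1}$ is monic of degree $3^{j+1}-1$. This proves the algebraic claims.

For the estimate, put $\eta=|\varepsilon|$ and

$$a_j=1+\|U_j-z^{3^j}\|_1,\qquad b_j=1+3^{-j}\|Y_j-S_{3^j}\|_1 .$$

Thus $a_0=b_0=1$, $\|U_j\|_1\le a_j$ and $\|Y_j\|_1\le3^jb_j$. We prove by induction on $j\le n$ that

$$\ln a_j\le\tfrac43\eta j3^j,\qquad \ln b_j\le\tfrac43\eta j3^j. \tag{9}$$

Assume (9) for some $j<n$. Its right side is at most $2/3<\ln2$, so $\|Y_j\|_1\le2\cdot3^j$.

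Expanding $U_j^3$ around $z^{3^j}$ gives $\|U_j^3-z^{3^{j+1}}\|_1\le a_j^3-1$. Since $\|1-U_j\|_1\le2a_j$, equation (8) yields

$$a_{j+1}\le a_j^3+4\eta3^ja_j\le a_j^3\,(1+4\eta3^j).$$

Therefore $\ln a_{j+1}\le4\eta j3^j+4\eta3^j=\frac43\eta(j+1)3^{j+1}$.

Next let $q_j=\|F_j-T_3(z^{3^j})\|_1$. From

$$Y_{j+1}-S_{3^{j+1}}=(Y_j-S_{3^j})F_j+S_{3^j}\big(F_j-T_3(z^{3^j})\big)$$

we get $b_{j+1}\le b_j(1+q_j/3)$. The formula for $F_j$ gives

$$3+q_j\le1+a_j+a_j^2+2\eta3^j\le3a_j^2\,\big(1+\tfrac23\eta3^j\big).$$

Hence

$$\ln b_{j+1}\le\ln b_j+2\ln a_j+\tfrac23\eta3^j\le\big(4j+\tfrac23\big)\eta3^j\le\tfrac43\eta(j+1)3^{j+1}.$$

This completes the induction.

Finally, $x=\frac43\eta nk$ lies in $[0,2/3]$. On that interval $e^x-1\le\frac32x$, by convexity and $e^{2/3}<2$. Therefore $\|Y_n-S_k\|_1=k(b_n-1)\le2nk^2\eta$. ∎

The output has no spillover. Apart from $\varepsilon$ and $1/\varepsilon$, the circuit uses only the scalars $\pm1$.

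### 5.3 Matrix Iteration

All intermediate matrices are polynomials in $A$, so they commute and the theorem applies directly.

**Corollary 5.3.** *Let $k=3^n$ with $n\ge1$, and let $0<\varepsilon\le1/(2nk)$. Run the circuit of Theorem 5.2 on a real or complex square matrix $A$.*

1. *In any norm, $\|Y_n(A)-S_k(A)\|\le2nk^2\varepsilon\max_{0\le j<k}\|A^j\|$.*
2. *The residual $I-(I-A)Y_n(A)$ equals the computed matrix $U_n(A)$.*
3. *If $\|A\|\le\rho<1$ in an operator norm and $\varepsilon\le\rho^k/(4nk^2)$, the residual has norm at most $2\rho^k$.*

*Proof.* The first two statements follow from Theorem 5.2. For the third, write the residual as $A^k-(I-A)(Y_n(A)-S_k(A))$ and use $\|I-A\|\le2$. ∎

The exact sum has residual bound $\rho^k$. The new circuit meets this bound within a factor of two, however small $\rho^k$ is, with the same $2n+1$ products.

**Remark 5.4 (Working precision).** The last step subtracts two nearby matrices and divides by $\varepsilon$. In floating point one should expect it to lose about $\log_2(1/\varepsilon)$ bits. Our results count products in exact arithmetic, and we claim no speedup at a fixed machine precision.

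### 5.4 Cost Analysis

**Corollary 5.5 (All lengths).** *As $k\to\infty$,*

$$\underline\mu_k\le2\log_3k+O\Big(\frac{\log k}{\log\log k}\Big).$$

*Proof.* Take $n=\lceil\frac12\log_3\log_3k\rceil$ and $m=3^n$. By (2) and Theorem 5.2,

$$\underline\mu_k\le(2+4/n)\log_3k+m,$$

and $m=O(\sqrt{\log k})$. ∎

Table 1 lists each coefficient with the guarantee that comes with it.

**Table 1.** Products per $\log_2k$.

| Method | Coefficient | Output | Scalars |
|---|---|---|---|
| Binary [3] | 2 | exact | integer |
| Radix 5 [5, 6] | 1.723 | exact | integer |
| Radices $26,677,\dots$ [5] | 1.702 | exact | integer |
| Radix 9 [1] | 1.577 | exact | rational |
| **Radix 82** (Theorem 3.2) | **1.573** | exact | rational |
| Radix 15 [1] | 1.536 | kernel error near $10^{-6}$, spillover | real |
| **Radix 257** (Corollary 4.4) | **1.499** | exact prefix, spillover | complex |
| **Two-product update** (Theorem 5.2) | **1.262** | any prescribed accuracy, no spillover | rational |

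### 5.5 Special Cases

**Repeated cubing.** At $\varepsilon=0$, steps 1 and 2 of Theorem 5.2 produce $U_j=A^{3^j}$ and $V_j=A^{2\cdot3^j}$. The series is a derivative of this powering process:

$$S_{3^n}(A)=(-1)^n\,\frac{\partial}{\partial\varepsilon}\big(V_n-U_n^2\big)\Big|_{\varepsilon=0}.$$

**Ternary splitting.** As $\varepsilon\to0$, the recurrence $Y_{j+1}=Y_jF_j$ in (8) becomes the usual ternary update. It holds throughout the computation, although the product $Y_jF_j$ is never formed.

## 6. Worked Examples

We report no machine experiments. The following can be checked by hand.

**The identities.** Take the scalar $z=2$ and $\varepsilon=1$. The successive states $(U_j,V_j)$ are

$$(2,5),\qquad(9,73),\qquad(665,442889).$$

The discrepancies $V_j-U_j^2$ are $1$, $-8$ and $664$. Their ratios are $-8$ and $-83$, which equal $-(1+U_j+V_j)$ as Lemma 5.1 requires.

**The error.** For $n=2$, recurrence (8) gives

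$$Y_2=S_9(z)-\varepsilon\,(1+2z+3z^2+2z^3+z^4-3z^6)+O(\varepsilon^2).$$

**Product counts.** For $k=9^t$, radix 9 needs $5t-2$ products once the trivial first concatenation and the unused last power are dropped. Theorem 5.2 needs $4t+1$, so it is ahead from $t=4$ on.

**Table 2.** Counts at powers of 9.

| $k$ | Radix 9 (exact) | Two-product update (any accuracy) |
|---|---|---|
| $9^3$ | 13 | 13 |
| $9^4$ | 18 | 17 |
| $9^5$ | 23 | 21 |
| $9^{10}$ | 48 | 41 |

## 7. Related Work

Logarithmic product counts go back to Westreich [2] and to Lei and Nakamura [3]. Mixed and higher radices were developed in [4, 5, 7]. For unrestricted lengths, the best mixture tabulated in [5] has average coefficient about $1.79$.

The closest work is Sao [1], from which we take the radix-9 circuit, the error map and iteration (1). Section 3 combines that circuit with the shift of Dimitrov and Coelho [5] and Brauer's digit method [14].

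Iteration (1) is also known as a generalized Schulz method. In that literature, order 9 with five products appears in [8], and six-product methods are constructed in [9]. We have not checked which orders [9] reaches over $\mathbb C$. For Theorem 4.3 we therefore claim the existence proof, and no priority for the kernel itself.

For general matrix polynomials, Sastre [10] improved on the Paterson–Stockmeyer scheme, and the circuit shape in Section 4 is that of [11]. Jarlebring and Lorentzon [12] study which polynomials a fixed number of products can reach. Lemma 4.1 is an elementary result of that kind. Alonso, Sastre, Ibáñez and Defez [13] evaluate $T_{13}$ with four products and $T_{17}$ with five. Corollary 4.2 shows that the latter count is optimal.

Saving multiplications through a vanishing parameter is an idea of Bini, Capovani, Romani and Lotti [15]. Schönhage [16] showed that a second computation can be carried in the small perturbations of a first and recovered with one extra product. Section 5 follows that principle. Its new ingredient is update (7), under which the perturbation is multiplied by the kernel at every step without being recovered in between.

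## 8. Conclusion

We have lowered the product count for truncated Neumann series under three different requirements.

1. Exact evaluation needs at most $1.573\log_2k$ products for every large $k$.
2. An exact prefix with spillover has coefficient below $1.499$ over $\mathbb C$, while exact 4-product kernels of radix 14 through 17 do not exist.
3. Evaluation to any prescribed accuracy, in exact arithmetic, needs at most $(2+o(1))\log_3k$ products, independently of the accuracy and of the matrix.

Three questions remain open.

1. *Exact versus limit cost.* We do not know how to remove the $O(\varepsilon)$ error without losing the saving. Do the two limits in Lemma 2.2 differ?
2. *The optimal limit coefficient.* It lies between $1$ and $2/\log_23$. What is its value?
3. *Finite precision.* Is there a form of (7) that avoids the final cancellation?
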